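# A Logarithmic Approximation for Stochastic Steiner Tree and Steiner Forest with Non-Uniform Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage stochastic Steiner tree with *non-uniform inflation*, every edge of an undirected $n$-vertex graph has a Monday cost and an unrelated Tuesday cost. Both are known in advance, but the vertices to be connected are revealed only on Tuesday. Gupta, Hajiaghayi and Kumar (APPROX 2007) gave an $O(\log^2(\min(N,\lambda))\log^4 n\log\log n)$-approximation, where $N$ is the number of scenarios and $\lambda$ is the largest inflation. They asked whether the dependence on $N$ and $\lambda$ can be removed, and whether Steiner forest can be handled.

For explicitly listed scenarios, we give a deterministic $O(\log k)$-approximation for both the tree and the forest problem, where $k\le n$ is the number of vertices that occur in some scenario. This matches the integrality gap of the natural LP up to a constant factor. If the scenarios can only be sampled, we obtain an $O(\log n)$-approximation with constant probability, in time polynomial in $\lambda$ and the input size. Both results follow from a rounding of Monday's fractional solution that is good for all scenarios at once.

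## 1 Introduction

Consider a network that is built over two days. *On Monday we see a connected undirected graph $G=(V,E)$, non-negative rational edge costs $c_M$ and $c_T$, and a distribution $\pi$ over scenarios, each a set of vertex pairs. We buy a set $F$ of edges at the costs $c_M$. On Tuesday a scenario $D$ is drawn from $\pi$, and we buy further edges $E_T(D)$ at the costs $c_T$ so that every pair of $D$ is connected.* The objective is to minimize

$$c_M(F)+\mathbf E_{D\leftarrow\pi}\big[c_T(E_T(D))\big].$$

This is the two-stage stochastic Steiner *forest* problem with non-uniform inflation. In the Steiner *tree* problem, each scenario asks to connect a single set of vertices. Throughout the paper, $c_T$ does not depend on the scenario. Without this assumption the problem is as hard as Label Cover [12].

Gupta, Hajiaghayi and Kumar [12] gave an $O(\log^2(\min(N,\lambda))\log^4 n\log\log n)$-approximation for the tree problem, where $n=|V|$, $N$ is the number of scenarios, and $\lambda$ bounds the ratios $c_T(e)/c_M(e)$. Their open problems include a guarantee that depends only on $n$, and an algorithm for the forest problem. We obtain both, with a single logarithm. Call a vertex a *terminal* if it occurs in some scenario.

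**Theorem 1 (Main Theorem).** *Consider two-stage stochastic Steiner forest with non-uniform inflation, and in particular its Steiner tree case.*

**(a)** *If the scenarios are listed explicitly and there are $k\ge2$ terminals, there is a deterministic polynomial-time $O(\log k)$-approximation algorithm.*

**(b)** *If $\pi$ is given by a sampling oracle and $c_T\le\lambda c_M$ with $\lambda\ge1$, there is an algorithm, polynomial in $\lambda$ and the input size, that returns an $O(\log n)$-approximation with probability at least $3/4$.*

The theorem rests on a statement that involves no distribution. All edge vectors in this paper are non-negative and rational. A vector $z$ *connects* $D$ if $z(\delta(S))\ge1$ for every vertex set $S$ that separates a pair of $D$. Let $\mathsf{cost}_F(D)$ be the least $c_T$-cost of a set of edges that, together with $F$, connects all pairs of $D$. For a vertex set $U$, both notions refer to the set of all pairs in $U$.

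**Theorem 2 (Scenario-Oblivious Rounding).** *Given an edge vector $x$ and a set $K$ of $k\ge2$ vertices, one can find in deterministic polynomial time a set $F\subseteq E$ with $c_M(F)\le O(\log k)\,c_M(x)$ and the following property. For every set $D$ of pairs in $K$, and every $y$ such that $x+y$ connects $D$,*

$$\mathsf{cost}_F(D)\le O(\log k)\,c_T(y).$$

A lower bound of Gholami and Hajiaghayi [10] for Cost-Distance shows that no rounding can do asymptotically better in terms of $k$.

**Theorem 3 (Integrality Gap).** *The worst integrality gap of the natural relaxation (2.1), over instances with at most $k$ terminals, is $\Theta(\log k)$ for both the tree and the forest problem.*

**Our Techniques.** We first decompose a fractional Steiner forest into fractional Steiner trees, losing a constant factor. For trees, we examine the graph at geometrically increasing Monday costs (*levels*) and Tuesday costs (*scales*). If $x$ spends a lot near a terminal, we can afford to buy paths there. If it spends little, then $y$ must pay to leave that neighborhood.

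This lets us connect any scenario by links whose scales sum to $O(\log k)\,c_T(y)$. However, a link may be stretched by a further factor of $\log k$ in the network we buy, which would give only $O(\log^2 k)$.

To avoid the second logarithm, the algorithm carries a potential from each scale to the next. A link is stretched by a factor $\Delta$ only if the potential near it rises by about $\Delta$. For any fixed value $\theta$, the links at which the potential crosses $\theta$ have total scale $O(c_T(y))$. The relevant values of $\theta$ fill an interval of length $O(\log k)$, and integrating over it gives the theorem.

### 1.1 Related Work

**Stochastic Network Design.** When $c_T$ is a multiple of $c_M$, constant factors are known for Steiner tree [14] and Steiner forest [13]. For unrelated costs, the closest work is [12], which combines repeated pairing, junction trees and low-stretch spanning trees. Substituting the spanning trees of [1] saves one logarithm in its bound. We know of no other improvement for general tree scenarios, and of no earlier poly-logarithmic ratio for forest scenarios. Our sampling argument follows Charikar, Chekuri and Pál [3].

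**Cost-Distance and Buy-at-Bulk.** If every scenario is a single pair, the problem is non-uniform buy-at-bulk. For $h$ pairs with a common sink, $O(\log h)$-approximations appear in [17, 6]. For arbitrary pairs, poly-logarithmic ratios were obtained in [4, 5], and Gholami and Hajiaghayi [10] recently achieved $O(\log h)$ against the natural LP. Their theorem rounds a separate unit flow for each pair. It does not cover scenarios in which many terminals share Tuesday's edges.

We adapt three ideas from [10]: packing centers at geometric price levels, paying for each scale by merging clusters according to their *activity*, and routing packets layer by layer so that each detour doubles a packet's mass. We prove the versions we need. What we add is the potential and the borrowing step of Section 4, the charging argument of Sections 3.1 and 5, and the reduction from forests to trees.

**Decompositions.** Our overlapping regions use the random shifts of Miller, Peng and Xu [18], in the manner of Elkin and Neiman [8]. Charging distortion to a logarithmic quantity that telescopes over scales is inspired by Fakcharoenphol, Rao and Talwar [9]. Minimal sets with a small cut, combined with splitting-off, have been used to pack Steiner forests [7, 15].

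## 2 Reduction to Rounding for Trees

For explicitly listed scenarios, the following relaxation can be solved in polynomial time:

$$\min\ c_M(x)+\sum_D\pi(D)\,c_T(y^D)\qquad\text{s.t. } x+y^D\text{ connects }D\text{ for all }D,\quad x,y^D\ge0. \tag{2.1}$$

We use the primal-dual algorithm of [2, 11]. For non-negative costs $c$, it finds in polynomial time a Steiner forest for $D$ of cost at most $2c(z)$, for every $z$ that connects $D$.

Theorem 1(a) is now a direct consequence of Theorem 2. Solve (2.1), round $x$ with $K$ the set of terminals, and on Tuesday run the primal-dual algorithm with the edges of $F$ made free. The total cost is $O(\log k)$ times the value of (2.1). Part (b) is derived in Appendix A. In the rest of this section we reduce Theorem 2 to the following special case.

**Theorem 4 (Rounding for Trees).** *Given $x$ and a set $K$ of $k\ge2$ vertices, one can find in deterministic polynomial time a set $F$ with $c_M(F)\le O(\log k)\,c_M(x)$ such that $\mathsf{cost}_F(U)\le O(\log k)\,c_T(y)$ whenever $U\subseteq K$ and $x+y$ connects $U$.*

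We need Mader's theorem, in its Eulerian case.

**Theorem 5 (Splitting-Off [16]).** *Let $v$ be a vertex of a multigraph in which all degrees are even. The edges at $v$ can be paired so that replacing each pair $uv,vw$ by an edge $uw$, and deleting $v$, preserves the edge-connectivity between any two remaining vertices.*

By scaling, the theorem also applies to rational capacities. The next lemma is used only in the analysis.

**Lemma 1 (Forest Decomposition).** *Let $z$ connect $D$ in a multigraph $H$. There are finitely many vertex sets $U_a$, vectors $z^a\le z$ and weights $\alpha_a\ge0$ such that*

*(i) $4z^a$ connects $U_a$;*

*(ii) $\sum_a\alpha_a z^a\le z$;*

*(iii) each pair of $D$ is contained in sets $U_a$ of total weight at least $1/4$.*

*Proof.* We record triples $(U_a,z^a,\alpha_a)$ one at a time, while modifying a capacitated multigraph $H'$ that is initially $(H,z)$. Each edge of $H'$ stands for a walk in $H$, so the capacities of $H'$ induce a load on $H$.

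The *credit* of a pair is the total weight of the recorded sets containing it. A pair is *open* if its credit is below $1/4$. We maintain two invariants:

- The load plus $\sum_a\alpha_az^a$ is at most $z$.
- An open pair with credit $\kappa$ has connectivity at least $1-\kappa$ in $H'$.

Let $w(S)$ denote the capacity of the cut $S$ in $H'$. While an open pair exists, take an inclusion-minimal non-empty set $U$ with $w(U)\le1/2$. One exists because the whole vertex set has cut capacity zero. By the second invariant, $U$ separates no open pair. If $U$ is a single vertex, remove it using Theorem 5 and discard any loops. Both invariants are preserved.

Otherwise, every non-empty $W\subsetneq U$ has $w(W)>1/2$. The capacity between $W$ and $U\setminus W$ is therefore

$$\tfrac12\big(w(W)+w(U\setminus W)-w(U)\big)\ge\tfrac14 .$$

Record $U$, with $z^a$ the load induced by the edges inside $U$. Then (i) holds and $z^a\le z$. Give this triple a weight $\alpha$, and multiply the capacities inside $U$ by $1-\alpha$. We take the largest $\alpha\in[0,1]$ for which every non-empty $W\subsetneq U$ still has $w(W)\ge1/2$ and no open pair's credit rises above $1/4$. This number is rational, and the first invariant is preserved.

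An open pair inside $U$ retains connectivity at least $(1-\alpha)(1-\kappa)\ge1-\kappa-\alpha$. Now let $S$ separate an open pair outside $U$. If $S$ does not split $U$, its capacity has not changed. If it does, the new capacities satisfy

$$w(S)\ge w(S\setminus U)+w(U\setminus S)-w(U)\ge w(S\setminus U),$$

by posimodularity of the cut function. The cut $S\setminus U$ separates the same pair, and its capacity has not changed. So the second invariant is preserved.

After this step, either a pair has ceased to be open, or some non-empty $W\subsetneq U$ has $w(W)=1/2$. In the latter case we choose the next set inside $W$. Hence after finitely many steps a pair closes or a vertex is removed. The process therefore terminates, and (ii) and (iii) hold at the end. □

*Proof of Theorem 2 from Theorem 4.* Obtain $F$ by applying Theorem 4 to $4x$. Given $D$ and $y$, let $H$ contain two copies of each edge $e$, with capacities $x_e$ and $y_e$. Lemma 1 gives vectors $z^a=(x^a,y^a)$ with $x^a\le x$, so $4x+4y^a$ connects $U_a$.

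Make the edges of $F$ free. By Theorem 4, some tree $T_a$ spanning $U_a\cap K$ has Tuesday cost $O(\log k)\,c_T(y^a)$. By (iii), the vector $4\sum_a\alpha_a\mathbf 1_{T_a}$ connects $D$. By (ii), it costs $O(\log k)\,c_T(y)$. The primal-dual bound completes the proof. □

## 3 Light Balls and Ports

Sections 3–5 prove Theorem 4. From now on the terminals are the vertices of $K$, $B=c_M(x)$, and logarithms are in base 2. Let $d_F$ be the shortest-path distance under $c_T$ when the edges of $F$ are free. We begin with three simplifications.

- Edges with $c_T(e)=0$ can be contracted. So we assume $c_{\min}:=\min_e c_T(e)>0$, and keep $k$ as an upper bound on $|K|$.
- If $B=0$, we buy the support of $x$, and the primal-dual bound gives $\mathsf{cost}_F(U)\le2c_T(y)$. So we assume $B>0$.
- We initialize $F$ to a Steiner forest for all terminal pairs connected by $2x$, at cost at most $4B$. If $x+y$ connects $U$ and $c_T(y)<c_{\min}/2$, then $y(E)<1/2$, and this forest already connects $U$. So we need only consider $c_T(y)\ge c_{\min}/2$.

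Let $R=1000$. Define *levels* $j$ and *scales* $i$ by

$$\beta_j=2^jB/k\quad(0\le j\le L:=\lceil\log 8k\rceil),\qquad r_i=R^i\,c_{\min}/(2k)\quad(i\ge0).$$

Let $I$ be the first scale with $r_I>c_T(E)$. It is polynomial in the input size.

Let $d_{j,i}$ be the shortest-path distance for the edge weights $\min\{c_M(e)/\beta_j,\ c_T(e)/r_i\}$. It is non-increasing in both $j$ and $i$. The distance between two sets is the least distance between their elements.

At scale $i$, to *join $u$ and $v$ at level $j$* means to take a shortest path for $d_{j,i}$ and add to $F$ those of its edges on which the first term attains the minimum. If $d_{j,i}(u,v)\le\gamma$, this costs at most $\gamma\beta_j$ and ensures $d_F(u,v)\le\gamma r_i$.

**Definition 6 (Light Ball).** *Let $\mathsf B(s,j,i)=\{v: d_{j,i}(s,v)<1\}$. This ball is* light *if the edges with at least one end in it satisfy $\sum_e c_M(e)x_e\le\beta_j/8$, and* heavy *otherwise. For a terminal $s$, let $\ell_i(s)$ be the least $j$ for which $\mathsf B(s,j,i)$ is light. Put $\ell_{-1}(s)=0$.*

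All balls of level $L$ are light, so $\ell_i(s)$ exists. Balls grow with $i$, so $\ell_i(s)$ is non-decreasing in $i$.

### 3.1 A Lower Bound on Tuesday's Cost

The balls in the next lemma may overlap, and their levels are arbitrary.

**Lemma 2 (Packing Lemma).** *Let $x+y$ connect $U$. Let $\mathsf B(q_a,j_a,i_a)$, for $a=1,\dots,m$ with $m\ge2$, be light balls centered in $U$. Suppose that $i_1\ge\dots\ge i_m$ and that no ball contains the center of a later one. Then $\sum_a r_{i_a}\le8\,c_T(y)$.*

*Proof.* For a function $f$ on $V$ and an edge $e=uv$, write $\nabla f(e)=|f(u)-f(v)|$. Let $g_a(v)=(1-d_{j_a,i_a}(q_a,v))_+$. Then

$$r_{i_a}\nabla g_a(e)\le c_T(e)\quad\text{for all } e,\qquad\text{and}\qquad\sum_e x_e\nabla g_a(e)\le\tfrac18. \tag{3.2}$$

The second inequality follows from lightness, since $\nabla g_a(e)\le c_M(e)/\beta_{j_a}$, and $\nabla g_a(e)=0$ unless $e$ has an end in the ball. Define

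$$f_a=\Big(\min\{g_a,\ 1-g_1,\dots,1-g_{a-1}\}-\tfrac12\Big)_+ .$$

If $f_a(v)>0$ then $g_a(v)>1/2$, and so $f_b(v)=0$ for all $b>a$. Thus the functions $f_a$ have disjoint supports. Moreover $f_a(q_a)=1/2$, and hence $f_a$ vanishes at the other centers. Each set $\{f_a>\theta\}$ with $0<\theta<1/2$ therefore splits $U$. Integrating over $\theta$ gives

$$\sum_e(x_e+y_e)\nabla f_a(e)\ge\tfrac12. \tag{3.3}$$

Let $\mu(e)=\max_b r_{i_b}\nabla g_b(e)$. We have $\nabla f_a(e)\le\max_{b\le a}\nabla g_b(e)$, and the scales are non-increasing, so $r_{i_a}\nabla f_a(e)\le\mu(e)$. Each edge meets at most two of the supports. Multiplying (3.3) by $r_{i_a}$, summing over $a$, and using (3.2), we get

$$\tfrac12\sum_a r_{i_a}\le2\sum_e y_e\mu(e)+2\sum_e x_e\mu(e)\le2c_T(y)+\tfrac14\sum_a r_{i_a}.\qquad\square$$

### 3.2 Obtaining Ports from Heavy Balls

A *port* has a level and is located at a terminal. Several ports may share a location, and distances between ports are measured between their locations.

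**Lemma 3 (Ports).** *In polynomial time we can construct a set $P$ of at most $k(L+1)$ ports, and assign a level-$j$ port $p_j(s)$ to each terminal $s$ and each $j\le\ell_I(s)$, with the following properties. The port $p_0(s)$ is located at $s$, the total $\sum_{p\in P}\beta_{\mathrm{level}(p)}$ is at most $(1+32L)B$, and*

$$d_{a,i}(s,p_j(s))\le2\qquad\text{whenever } j\le\ell_i(s)\text{ and } a\ge\max\{j-1,0\}. \tag{3.4}$$

*Proof.* Give every terminal its own level-0 port. These contribute at most $k\beta_0=B$.

Fix $j\ge1$. For each terminal $s$ with $\ell_I(s)\ge j$, let $i(s)$ be the first scale at which $\ell_i(s)\ge j$. The ball $\mathsf B(s,j-1,i(s))$ is heavy. Scan these balls in non-decreasing order of $i(s)$. Keep a ball if it is disjoint from all those kept so far, and put a level-$j$ port at its center.

The ball of $s$ meets a kept ball, possibly itself, whose scale is at most $i(s)$. Let $p_j(s)$ be the port of that ball. Then (3.4) follows from the triangle inequality and the monotonicity of $d_{j,i}$.

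Each edge meets at most two kept balls, so at most $16B/\beta_{j-1}$ balls are kept. Level $j$ therefore contributes at most $32B$. □

## 4 An Algorithm for Monday

The algorithm performs one round for each scale $i=0,\dots,I$. Let $F_i$ be the set of edges bought before round $i$. The output is $F=F_{I+1}$. We first describe the data kept between rounds, and then a single round. After that we bound the cost and the distances.

### 4.1 Clusters and Potentials

We maintain a partition of $P$ into *clusters*, initially singletons. At the start of round $i$, every cluster will have $d_{F_i}$-diameter at most $r_i$.

**Definition 7 (Bridges and Activity).** *In round $i$, two distinct ports $p,p'$ form a* bridge of level $a$ *if $a$ is the smaller of their levels and $d_{a,i}(p,p')\le5$. A cluster $C$ is* active *if some bridge has exactly one end in $C$. In that case $\mathsf{act}(C)$ is the largest level of such a bridge. Let*

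$$A_i=\sum_{C\text{ active}}\beta_{\mathsf{act}(C)}.$$

*Two distinct clusters are* adjacent *if there is a bridge between them, or if they contain ports $p_j(s)$ and $p_{j'}(s)$ of the same terminal $s$, with $j,j'\le\ell_i(s)$.*

Round $i$ will spend $O(A_i)$. By (3.4), the ports $p_j(s)$ and $p_{j+1}(s)$ form a bridge of level $j$ whenever $j<\ell_i(s)$. A cluster of low activity may be unable to pay for a path to an adjacent cluster. The next lemma supplies clusters that can pay in its place.

**Lemma 4 (Itineraries).** *For each ordered pair $(C,C')$ of adjacent clusters, we can find levels $a\le b$ and active clusters $X_a=C,X_{a+1},\dots,X_b$ such that $d_{b,i}(C,C')\le5$ and, for every $a\le m\le b$,*

$$\mathsf{act}(X_m)\ge m,\qquad d_{m,i}(C,X_m)\le5,\qquad X_m\text{ is equal or adjacent to }C.$$

*Proof.* If there is a bridge between $C$ and $C'$, let $a=b$ be its level. Otherwise take a terminal $s$ that witnesses the adjacency, and ports $p_j(s)\in C$ and $p_{j'}(s)\in C'$ with $j,j'\le\ell_i(s)$ and $|j-j'|$ minimum.

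If $j>j'$, then $p_{j-1}(s)\notin C$. Hence $\mathsf{act}(C)\ge j-1$, and we take $a=b=j-1$.

If $j<j'$, take $a=j$ and $b=j'-1$, and let $X_m$ be the cluster of $p_m(s)$. By minimality $X_m\ne C'$. So the sequence $p_m(s),\dots,p_{j'}(s)$ leaves $X_m$ along a bridge of level at least $m$.

In both cases the distance bounds follow from (3.4). □

We call $X_a,\dots,X_b$ the *itinerary* of $(C,C')$.

Every port $p$ also has an integer *height* $\eta_i(p)$. It starts at $\eta_0(p)=0$ and never decreases. The *total mass* and the *potential* are

$$M_i=\sum_{p\in P}2^{\eta_i(p)},\qquad\qquad\psi_i(p)=\max_{z\in P}\Big(\eta_i(z)-\frac{d_{F_i}(p,z)}{r_i}\Big).$$

Note that $\psi_i(p)$ is non-decreasing in $i$.

### 4.2 The Round at Scale $i$

**Step 1: Borrowing.** Each active cluster $C$ chooses, among the ports $z$ with $d_{\mathsf{act}(C),i}(C,z)\le6$, one that maximizes $\psi_i(z)$. We join $C$ to this port at level $\mathsf{act}(C)$.

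Let $F^+$ be the resulting edge set. Define $\psi^+$ like $\psi_i$, with $F^+$ in place of $F_i$. Every port of $C$ is now within distance $7r_i$ of the chosen port. Hence, for every active $C$,

$$\psi^+(p)\ge\psi_i(z)-7\qquad\text{whenever } p\in C\text{ and } d_{\mathsf{act}(C),i}(C,z)\le6. \tag{4.5}$$

**Step 2: Covering.** Choose one port of each cluster $C$ as its *leader* $\mathsf{ld}(C)$. Form an auxiliary graph on $P$ with two kinds of edges:

- a *free edge* of weight $d_{F^+}(p,p')/r_i$ between any two ports $p,p'$;
- a *hop edge* of weight 1 between the leaders of any two adjacent clusters.

Let $\rho$ be its shortest-path distance. For non-negative integer *shifts* $(\xi_u)_{u\in P}$, put

$$\mathsf{score}_u(p)=\eta_i(u)+\xi_u-\rho(p,u),\qquad\mathsf{slack}_u(p)=\max_{v\in P}\mathsf{score}_v(p)-\mathsf{score}_u(p).$$

The maximum score is 1-Lipschitz with respect to $\rho$. Consequently $\mathsf{slack}_u$ is 2-Lipschitz, and it does not increase along a shortest path toward $u$.

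Let $\nu(p,\gamma)$ be the number of ports $u$ with $\mathsf{slack}_u(p)\le\gamma$. Using Lemma 5 below, choose shifts for which

$$Z_1:=\sum_{u\in P}2^{\eta_i(u)+\xi_u}+\sum_{z\in P}\sum_{t=0}^{\eta_i(z)}2^{\eta_i(z)-5t}\,\nu(z,10+2t)\ \le\ 2^{28}M_i, \tag{4.6}$$

$$Z_2:=\sum_{C\text{ active}}\beta_{\mathsf{act}(C)}\,\nu(\mathsf{ld}(C),12)\ \le\ 2^{28}A_i. \tag{4.7}$$

The *region* of $u$ is $S_u=\{p\in P:\mathsf{slack}_u(p)\le10\}$.

**Step 3: Routing.** Treat each non-empty region $S_u$ separately. For a port $z$, let $t(z,u)=\lceil d_{F^+}(z,S_u)/r_i\rceil$. If $t(z,u)\le\eta_i(z)$, then $z$ places a *packet* of mass $2^{\eta_i(z)-5t(z,u)}$ at a port of $S_u$ that is nearest to it in $d_{F^+}$. Let $W_u$ be the total mass of these packets, with $W_u=0$ for an empty region.

Fix a shortest-path tree of the auxiliary graph, directed toward $u$. Repeat the following two operations until all packets are at $u$.

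*Sliding.* Move each packet along free tree edges until it reaches $u$ or the tail of a hop edge of the tree. Packets at the same port are combined, and their masses add up.

*Tournament.* Consider the packets not at $u$, if there are any. Those whose location $p$ has the largest *layer* $\lfloor\rho(p,u)\rfloor$ are the contestants. Each contestant sits at the leader of its *home* cluster $C$, and its tree edge leads to the leader of an adjacent cluster $C'$. It is given the itinerary of $(C,C')$.

For $m=0,\dots,L$ in turn, and for each cluster $X$, a *contest* $(X,m)$ is held among the undefeated contestants whose itinerary has $X_m=X$. Each participant joins its home to $X$ at level $m$. A heaviest participant wins and stays where it is. The others are *defeated*: they move to the winner's location and are combined with it.

After all the contests, each undefeated contestant joins $C$ to $C'$ at the last level $b$ of its itinerary, and moves to $\mathsf{ld}(C')$.

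A tournament moves all its packets to a lower layer, so each layer has at most one tournament. Packets move only along tree edges or to the location of another packet, so they never leave $S_u$.

**Step 4: Merging.** Each active cluster $C$ selects a bridge of level $\mathsf{act}(C)$ that leaves it, and points to the cluster at the other end. The resulting graph has out-degree at most one and no loops, so we can properly 3-color it. Take a color whose active clusters contribute at least $A_i/3$ to $A_i$. For each of these clusters, join the ends of its bridge at the level of the bridge, and merge the cluster into the one it points to.

The merges form disjoint stars. The new clusters therefore have diameter at most $3r_i+2\cdot5r_i\le r_{i+1}$, as required.

**Step 5: Raising the heights.** For every port $u$, set

$$\eta_{i+1}(u)=\Big\lceil\log\big(2^{\eta_i(u)+\xi_u}+W_u+M_i/|P|\big)\Big\rceil .$$

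### 4.3 Bounding Monday's Cost

**Lemma 5 (Good Shifts).** *Shifts satisfying (4.6) and (4.7) can be found deterministically, in time polynomial in the input size and the largest height.*

*Proof.* First draw the shifts independently, with $\Pr[\xi_u\ge t]=4^{-t}$ for integers $t\ge0$. Then $\mathbf E[2^{\xi_u}]=3/2$.

Fix ports $p,u$ and an integer $\gamma\ge0$, and condition on all shifts except $\xi_u$. The event $\mathsf{slack}_u(p)\le\gamma$ has the form $\xi_u\ge b$ for some $b$. The event $\xi_u\ge b+\gamma+1$ is at least $4^{-\gamma-1}$ times as likely, and it makes $u$ the unique port of maximum score at $p$. At most one port is the unique maximizer. Summing over $u$ therefore gives

$$\mathbf E[\nu(p,\gamma)]\le4^{\gamma+1}.$$

It follows that $\mathbf E[Z_1]\le(3/2+2^{23})M_i$ and $\mathbf E[Z_2]\le2^{26}A_i$. So $Z=Z_1/M_i+Z_2/A_i$ has expectation at most $2^{27}$. (If $A_i=0$, then $Z_2=0$ and we omit the second term.)

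Now condition on every shift being at most $\lceil\log|P|\rceil$. This event has probability at least $1/2$, so $\mathbf E[Z]\le2^{28}$ afterwards. The shifts remain independent.

Suppose some of the shifts have been fixed. We can compute $\Pr[\mathsf{slack}_u(p)\le\gamma]$ exactly, as a sum over the values of $\xi_u$ of products of one-variable probabilities. Hence we can compute the conditional expectation of $Z$. The method of conditional expectations then finds shifts with $Z\le2^{28}$. □

**Lemma 6 (Range of the Potential).** *We have $M_{i+1}\le2^{30}M_i$. Moreover, for all ports $p,p'$ and all $0\le i\le i'\le I+1$,*

$$\psi_{i'}(p')-\psi_i(p)\le\log|P|+30(i'-i+1).$$

*Proof.* If $t(z,u)=t$, then $\mathsf{slack}_u(z)\le10+2t$. So $\sum_uW_u$ is at most the double sum in (4.6), and $M_{i+1}\le2(Z_1+M_i)\le2^{30}M_i$.

For the second claim, put $M_{-1}=M_0=|P|$. We have $\psi_{i'}(p')\le\log M_{i'}$, while $\psi_i(p)\ge\eta_i(p)\ge\log(M_{i-1}/|P|)$. □

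In particular all heights are $O(I+\log|P|)$, and all masses have polynomially many bits. The algorithm thus runs in polynomial time.

**Lemma 7 (Monday's Cost).** $c_M(F)=O(B\log k)$.

*Proof.* Steps 1 and 4 of round $i$ cost at most $6A_i$ and $5A_i$ respectively.

Consider one tournament in Step 3. A contestant with home $C$ pays at most $5\beta_{\mathsf{act}(C)}$ to enter its first contest, and we charge this to $C$. Each of its later purchases comes after a win in some contest $(X,m)$, and costs at most $10\beta_m$. We charge the purchase to the contest it has most recently won.

Different contestants have different homes. Each contest $(X,m)$ has one winner, and satisfies $m\le\mathsf{act}(X)$. So a cluster $X$ and its contests are charged at most $25\beta_{\mathsf{act}(X)}$ in this tournament.

If $X$ is charged at all, its leader is within $\rho$-distance 1 of a contestant. This can happen in at most three layers of a region $S_u$, and only if $\mathsf{slack}_u(\mathsf{ld}(X))\le12$. Hence Step 3 costs at most $75Z_2=O(A_i)$.

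It remains to bound $\sum_iA_i$. Let $\Phi=\sum_C\beta_{\mathrm{top}(C)}$, where $\mathrm{top}(C)$ is the largest level of a port in $C$. Merging a star removes all of its terms from $\Phi$ except a largest one. For each leaf $C$ of the star, both $C$ and the center contain a port of level at least $\mathsf{act}(C)$. So $\Phi$ drops by at least the sum of $\beta_{\mathsf{act}(C)}$ over the leaves; if the surviving term belongs to a leaf, the center's term pays for that leaf.

Thus round $i$ decreases $\Phi$ by at least $A_i/3$. By Lemma 3, $\sum_iA_i\le3(1+32L)B$. The initial forest adds at most $4B$. □

### 4.4 Long Routes Raise the Potential

**Lemma 8 (Distance Lemma).** *If two ports satisfy $\rho(p,p')\le5$ in round $i$, then*

$$d_{F_{i+1}}(p,p')\le R\,r_i\Big(1+\psi_{i+1}(p)-\min\{\psi^+(p),\psi^+(p')\}\Big).$$

*Proof.* We first follow a packet of mass $\mu$ that starts at a port $z_0\in S_u$, through all the packets it becomes part of. Each defeat at least doubles the mass of the packet containing it. So it suffers $J\le\log(W_u/\mu)$ defeats.

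A defeat crosses three clusters and two joined paths, so it covers $d_{F_{i+1}}$-distance at most $13r_i$. It stays within one layer, so it increases $\rho(\cdot,u)$ by less than 1. A move along a tree edge of weight $w$ covers distance at most $7wr_i$, and decreases $\rho(\cdot,u)$ by $w$. The tree moves thus have total weight at most $\rho(z_0,u)+J$, and

$$d_{F_{i+1}}(z_0,u)\le r_i\big(7\rho(z_0,u)+20\log(W_u/\mu)\big). \tag{4.8}$$

Now let $u$ be a port of maximum score at $p$. Both $p$ and $p'$ lie in $S_u$. Let $z$ and $z'$ attain the maxima that define $\psi^+(p)$ and $\psi^+(p')$. Put

$$\omega=\min\{\psi^+(p),\psi^+(p')\},\qquad\theta=\max\{\eta_{i+1}(u),\eta_{i+1}(z),\eta_{i+1}(z')\},\qquad\Delta=\theta-\omega+1\ge1 .$$

Let $t=d_{F^+}(p,z)/r_i=\eta_i(z)-\psi^+(p)$. Then $t\le\Delta-1$. Also $t\le\eta_i(z)$, because $\psi^+(p)\ge0$. Hence

$$t(z,u)\le\lceil t\rceil\le\min\{\Delta,\eta_i(z)\}.$$

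So $z$ places a packet at some port $z_0\in S_u$, and $d_{F^+}(p,z_0)\le2t\,r_i\le2\Delta r_i$. Since $\log W_u\le\theta$ and $\eta_i(z)\ge\omega$, the mass $\mu$ of this packet satisfies

$$\log(W_u/\mu)\le\theta-\eta_i(z)+5\Delta\le6\Delta .$$

The maximum score at $p$ is at least $\psi^+(p)\ge\omega$. As $p\in S_u$, we get $\theta-\rho(p,u)\ge\mathsf{score}_u(p)\ge\omega-10$. Thus $\rho(p,u)\le10\Delta$, and $\rho(z_0,u)\le12\Delta$. By (4.8),

$$d_{F_{i+1}}(p,u)\le(2+84+120)\,\Delta r_i=206\,\Delta r_i .$$

This argument used only that $p\in S_u$, so it applies to $p'$ and $z'$ as well. Therefore $d_{F_{i+1}}(p,p')\le412\,\Delta r_i$.

Each of $u,z,z'$ is now within distance $413\,\Delta r_i\le\Delta r_{i+1}/2$ of $p$, and one of them has new height $\theta$. Hence

$$\psi_{i+1}(p)\ge\theta-\Delta/2=\omega-1+\Delta/2 .$$

So $\Delta\le2(1+\psi_{i+1}(p)-\omega)$, and the lemma follows because $824\le R$. □

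Borrowing lets us replace the minimum in Lemma 8 by the *largest* potential near a terminal. For a terminal $q$ and a scale $i$, let $j=\ell_{i-1}(q)$ and define

$$\sigma_i(q)=\max\{\psi_i(z):z\in P,\ d_{j,i}(q,z)\le3\},\qquad\qquad\tau_i(q)=\psi_{i+1}(p_j(q)).$$

**Lemma 9 (Link Lemma).** *Let $j=\ell_{i-1}(q)$ and $j'=\ell_i(q)$. Let $s\in\mathsf B(q,j',i)$ be a terminal, possibly $q$ itself, and let $j'\le m\le\ell_i(s)$. Then*

$$d_F\big(p_j(q),p_m(s)\big)\le R\,r_i\Big(8+\big(\tau_i(q)-\sigma_i(q)\big)_+\Big).$$

*Proof.* Write $p=p_j(q)$ and $p'=p_m(s)$. If they lie in the same cluster at the start of round $i$, their distance is at most $r_i$. So assume they do not, and consider the sequence

$$p_j(q),\ p_{j+1}(q),\ \dots,\ p_{j'}(q),\ p_{j'}(s),\ p_{j'+1}(s),\ \dots,\ p_m(s).$$

By (3.4) and $d_{j',i}(q,s)<1$, any two consecutive distinct terms form a bridge of some level $a\ge j$. Moreover, both ends of that bridge are within $d_{a,i}$-distance 3 of $q$.

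Let $C$ be the cluster of $p$ or the cluster of $p'$. One of these bridges has exactly one end in $C$. Hence $\mathsf{act}(C)\ge j$ and $d_{\mathsf{act}(C),i}(C,q)\le3$. Every port $z$ in the definition of $\sigma_i(q)$ therefore has $d_{\mathsf{act}(C),i}(C,z)\le6$. By (4.5),

$$\min\{\psi^+(p),\psi^+(p')\}\ge\sigma_i(q)-7 .$$

Finally, consecutive ports in the list $p,\ p_{j'}(q),\ p_{j'}(s),\ p'$ lie in equal or adjacent clusters. Each port is within $\rho$-distance 1 of its leader. So $\rho(p,p')\le5$, and Lemma 8 gives the claim. □

## 5 Bounding Tuesday's Cost

Fix a set $U\subseteq K$ with $|U|\ge2$, and a vector $y$ such that $x+y$ connects $U$. Let $Y=c_T(y)$, and recall that we may assume $Y\ge c_{\min}/2$. We connect $U$ by *links* between ports, each paid for at its $d_F$-length. This construction is used only in the analysis.

### 5.1 Constructing the Links

Each $q\in U$ has a *grade*, initially 0. If its grade is $j$, its *anchor* is $p_j(q)$. At any moment the terminals of $U$ are ranked by grade, with ties broken by a fixed order. Initially all of them are *live*, and we write $Q_{-1}=U$. For $i=0,1,\dots$, as long as $|Q_{i-1}|\ge2$, do the following.

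1. Every $q\in Q_{i-1}$ raises its grade from $\ell_{i-1}(q)$ to $\ell_i(q)$. We link its old anchor to its new anchor.
2. A terminal $q\in Q_{i-1}$ *retires* if $\mathsf B(q,\ell_i(q),i)$ contains a higher-ranked terminal $s\in U$, whether live or retired. In that case we link the old anchor of $q$ to the current anchor of one such $s$. The terminals of $Q_{i-1}$ that do not retire form $Q_i$.

The grade of a retired terminal never changes, so it remains ranked below the terminal it chose. In particular, the top-ranked terminal is always live. At scale $I$ every ball is all of $V$. The process therefore ends at some scale $i_1\le I$, with one live terminal.

Every terminal is connected by links to all the anchors it has had. Following the choices made at retirement leads from any terminal to the last live one. So the links connect $U$.

Both kinds of link are covered by Lemma 9. Therefore

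$$\mathsf{cost}_F(U)\le2R\sum_{i=0}^{i_1}\ \sum_{q\in Q_{i-1}}r_i\Big(8+\big(\tau_i(q)-\sigma_i(q)\big)_+\Big). \tag{5.9}$$

### 5.2 Summing over the Scales

For $1\le i\le i_1$ and $q\in Q_{i-1}$, define the *ball of the pair* $(q,i)$ to be the light ball $\mathsf B(q,\ell_{i-1}(q),i-1)$. Since $q$ did not retire at scale $i-1$, this ball contains no terminal of $U$ that outranked $q$ at that scale. Listing $Q_{i-1}$ by increasing rank and applying Lemma 2, we get

$$r_{i-1}|Q_{i-1}|\le8Y\qquad(1\le i\le i_1). \tag{5.10}$$

The next lemma gives the same bound for all scales together, once we restrict to a single value of the potential.

**Lemma 10 (Threshold Lemma).** *For a real number $\theta$, let $\mathcal F_\theta$ be the set of pairs $(q,i)$ with $1\le i\le i_1$, $q\in Q_{i-1}$ and $\sigma_i(q)<\theta\le\tau_i(q)$. Then*

$$\sum_{(q,i)\in\mathcal F_\theta}r_{i-1}\le8Y .$$

*Proof.* If $|\mathcal F_\theta|\le1$, this follows from (5.10). Otherwise list the pairs by decreasing $i$, and for equal $i$ by increasing rank at scale $i-1$. By Lemma 2, it suffices to show that the ball of $(q,i)$ does not contain $q'$ when $(q',i')$ comes later in the list. We have already seen this for $i'=i$.

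Let $i'<i$, and suppose that $q'$ lies in the ball of $(q,i)$. This includes the case $q'=q$. Put $j=\ell_{i-1}(q)$ and $j'=\ell_{i'-1}(q')$. At scale $i-1$ the grade of $q'$ was at least $j'$, and $q'$ did not outrank $q$. Hence $j'\le j$.

By (3.4), the port $z=p_{j'}(q')$ then satisfies $d_{j,i}(q,z)\le1+2=3$. Since $i\ge i'+1$, we obtain

$$\sigma_i(q)\ge\psi_i(z)\ge\psi_{i'+1}(z)=\tau_{i'}(q')\ge\theta .$$

This contradicts $(q,i)\in\mathcal F_\theta$. □

*Proof of Theorem 4.* Monday's cost and the running time were bounded in Section 4.3. It remains to show that (5.9) is $O(Y\log k)$. Recall that $\log|P|=O(\log k)$.

Let $i_0$ be the largest integer with $r_{i_0}\le Y/k$. Since $Y\ge c_{\min}/2$, we have $i_0\ge0$. By Lemma 6, $\tau_i(q)-\sigma_i(q)\le O(\log k)$ for all $q$ and $i$. So the scales $i\le i_0$ contribute at most

$$O(\log k)\cdot k\sum_{i\le i_0}r_i=O(Y\log k).$$

Suppose that $i_1>i_0$. We have $r_{i_0+1}>Y/k$, and (5.10) gives $r_{i_1-1}\le4Y$. Thus $i_1-i_0=O(\log k)$. By (5.10) again, the constant 8 in (5.9) contributes $O(Y)$ at each of these scales.

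For $i_0<i\le i_1$, all the numbers $\sigma_i(q)$ and $\tau_i(q)$ lie in the interval

$$\Theta=\Big[\min_p\psi_{i_0+1}(p),\ \max_p\psi_{i_1+1}(p)\Big].$$

By Lemma 6, its length is $O(\log k)$. Lemma 10 now gives

$$\sum_{i=i_0+1}^{i_1}\ \sum_{q\in Q_{i-1}}r_i\big(\tau_i(q)-\sigma_i(q)\big)_+\ \le\ \int_\Theta\ \sum_{(q,i)\in\mathcal F_\theta}r_i\ d\theta\ \le\ 8RY\,|\Theta|=O(Y\log k).\qquad\square$$

This completes the proofs of Theorem 2 and Theorem 1(a).

## 6 Reduction from Cost-Distance

In the Group-Cost-Distance problem of [12], each edge has a buying cost $b_e$ and a renting cost $c_e$, and we must choose a tree $T_a$ spanning each of several vertex groups $S_a$. We allow positive rational weights $w_a$ on the groups. The objective is $b(\bigcup_aT_a)+\sum_aw_a\,c(T_a)$.

We use the subdivision idea of [12, Section 5]. Let $w=\sum_aw_a$, and let $S_a$ be a scenario of prob$w_a/w$. Replace each edge $e$ by a path of two edges $e',e''$ with

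$$c_M(e')=b_e,\qquad c_T(e'')=w\,c_e,\qquad c_T(e')=c_M(e'')=\Lambda .$$

For a large enough $\Lambda$ of polynomial bit length, neither an optimal solution nor our approximate solution ever pays $\Lambda$ for an edge. Solutions that never pay $\Lambda$ can be converted to Group-Cost-Distance solutions, and back, without increasing the cost. The terminals are unchanged, so Theorem 1(a) gives the following.

**Theorem 8.** *Group-Cost-Distance has a deterministic polynomial-time $O(\log k)$-approximation, where $k=|\bigcup_aS_a|\ge2$.*

*Proof of Theorem 3.* The upper bound was shown in Section 2.

For the lower bound we use [10, Theorem 1.3]. For every $h\ge2$, it gives an undirected edge-cost instance with $h$ weighted pairs and a common sink, on which the natural flow LP has integrality gap $\Omega(\log h)$. That LP buys a fraction $x_e$ of each edge, and rents for each pair a unit flow that is at most $x_e$ on each edge $e$.

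Apply the reduction above to this instance. The integral optimum is unchanged, and there are at most $h+1$ terminals. A solution of the flow LP gives a solution of (2.1) of the same cost: put $x_e$ on $e'$ on Monday, and put the scenario's flow through $e$ on $e''$ on Tuesday. Each scenario is a single pair, so the bound holds for both trees and forests. □

## 7 Summary and Open Problems

We have shown that, for fixed Tuesday costs, Monday's fractional solution can be rounded once for all Steiner forest scenarios with a logarithmic loss. The approximation ratio no longer depends on the number of scenarios or on the inflation. With a sampling oracle, the running time still depends on $\lambda$.

Theorem 3 limits only algorithms that are analyzed against (2.1), and we do not know whether other methods give a sub-logarithmic ratio for general scenarios. The multi-stage question of [12] is also not answered here. Our rounding uses the fact that all future purchases are priced by one metric, and this fails when several stages remain.

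## References

1. I. Abraham and O. Neiman, *Using petal-decompositions to build a low stretch spanning tree*, in STOC, 2012.
2. A. Agrawal, P. Klein, and R. Ravi, *When trees collide: an approximation algorithm for the generalized Steiner problem on networks*, SIAM J. Comput., 24 (1995).
3. M. Charikar, C. Chekuri, and M. Pál, *Sampling bounds for stochastic optimization*, in RANDOM, 2005.
4. C. Chekuri, M. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour, *Approximation algorithms for nonuniform buy-at-bulk network design*, SIAM J. Comput., 39 (2010).
5. C. Chekuri and R. Jain, *Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing*, arXiv:2404.16725, 2024.
6. C. Chekuri, S. Khanna, and J. Naor, *A deterministic algorithm for the cost-distance problem*, in SODA, 2001.
7. C. Chekuri and F. B. Shepherd, *Approximate integer decompositions for undirected network design problems*, SIAM J. Discrete Math., 23 (2009).
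8. M. Elkin and O. Neiman, *Efficient algorithms for constructing very sparse spanners and emulators*, arXiv:1607.08337, 2016.
9. J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci., 69 (2004).
10. I. Gholami and M. Hajiaghayi, *Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap*, arXiv:2611.06894, 2026.
11. M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput., 24 (1995).
12. A. Gupta, M. Hajiaghayi, and A. Kumar, *Stochastic Steiner tree with non-uniform inflation*, in APPROX, vol. 4627 of Lecture Notes in Comput. Sci., 2007, pp. 134–148.
13. A. Gupta and A. Kumar, *A constant-factor approximation for stochastic Steiner forest*, in STOC, 2009.
14. A. Gupta, M. Pál, R. Ravi, and A. Sinha, *Boosted sampling: approximation algorithms for stochastic optimization*, in STOC, 2004.
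15. L. C. Lau, *Packing Steiner forests*, in IPCO, 2005.
16. W. Mader, *A reduction method for edge-connectivity in graphs*, Ann. Discrete Math., 3 (1978).
17. A. Meyerson, K. Munagala, and S. Plotkin, *Cost-distance: two metric network design*, in FOCS, 2000.
18. G. L. Miller, R. Peng, and S. C. Xu, *Parallel graph decompositions using random shifts*, in SPAA, 2013.

## A Scenarios Given by a Sampling Oracle

We prove Theorem 1(b) by the method of [3]. Let $m=|E|$, and define

$$g(x,D)=\min\{c_T(y):y\ge0,\ x+y\text{ connects }D\},\qquad h(x)=c_M(x)+\mathbf E_{D\leftarrow\pi}[g(x,D)].$$

The minimum $h^*$ of $h$ over $[0,1]^E$ is at most the optimal cost. Theorem 2 with $K=V$ covers every scenario, whether sampled or not. So it suffices to find $x$ with $h(x)=O(h^*)$.

Draw $N=\Theta(\lambda^2m\log(m+1))$ independent scenarios, and let $\hat h$ be the version of $h$ that averages over these samples. We can minimize $\hat h$ over $[0,1]^E$ by solving (2.1).

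For $x\in[0,1]^E$, let $x^\circ_e=\lfloor2mx_e\rfloor/m$. The vector $x^\circ$ lies in a grid of $(2m+1)^m$ points. If $x+y$ connects $D$, then so does $x^\circ+2y$, because rounding $2x$ down loses at most 1 on any cut. Hence $h(x^\circ)\le2h(x)$ and $\hat h(x^\circ)\le2\hat h(x)$.

For all $x$ and $D$ we have

$$0\le g(0,D)-g(x,D)\le c_T(x)\le\lambda\,c_M(x).$$

By Hoeffding's inequality and a union bound, with probability at least $7/8$ every grid point $x$ satisfies

$$\Big|\big(h(x)-\hat h(x)\big)-\big(h(0)-\hat h(0)\big)\Big|\le c_M(x). \tag{A.11}$$

Also $\mathbf E[\min\hat h]\le h^*$. By Markov's inequality, $\min\hat h\le8h^*$ with probability at least $7/8$.

Suppose that both events occur, which happens with probability at least $3/4$. Let $x_1$ and $x_2$ be the rounded minimizers of $\hat h$ and $h$ respectively. The algorithm uses $x_1$. Applying (A.11) at both points, and using $c_M(x)\le\hat h(x)$, we get

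$$h(x_1)\le\hat h(x_1)+c_M(x_1)+h(x_2)-\hat h(x_2)+c_M(x_2)\le2\hat h(x_1)+h(x_2)\le34\,h^*.\qquad\square$$
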